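# Memory Loss in OPIT at Bounded SNR: An Exponential Sample Lower Bound for Short Blocks and a Sharp Block-Length Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online Power Iteration via Thresholding (OPIT) reads blocks of $W$ samples in dimension $n$ and keeps $k$ entries per column. Its published guarantee is convergence after $O(n)$ samples for any $W$. We disprove this guarantee, already in rank one. Suppose that the signal-to-noise ratio (SNR) is bounded, $k/n$ is small, and both $W$ and the rank are at most a small multiple of $k\log(n/k)$. Then, from every unit initial vector, the single-column recursion stays almost orthogonal to the signal subspace for $(n/k)^{ck}$ steps with high probability. This recursion is rank-one OPIT, and it is also the first column of the variant OPITd. We then find the exact threshold for flat, disjointly supported components of fixed rank, with fixed $\mathrm{SNR}\ge1$, $k\le\sqrt n$, no forgetting factor, and a start at the true basis. It is $W_\star=2k\log(n/k)/(1+\mathrm{SNR})$. Below $W_\star$, once $W$ exceeds a constant, the subspace is lost for $e^{cW}$ steps. Above $W_\star$, OPIT converges.

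**Index Terms**—Sparse subspace tracking, hard thresholding, power iteration, lower bounds, phase transition.

## I. INTRODUCTION

A subspace tracker is useful in high dimensions only if it can combine many observations that are individually uninformative. OPIT, proposed by Le, Abed-Meraim, Trung and Hafiane [1], tries to do so with an $n\times r$ accumulator. Its estimate is a thresholded and orthonormalized copy of the accumulator. Before the next block is added, the accumulator is multiplied by the matrix of inner products between the last two estimates.

Theorem 1 of [1] asserts that, from a good initial subspace, $O(n/\epsilon^2)$ samples give accuracy $\epsilon$, however they are divided into blocks. This bound does not involve the sparsity, so one may ask how far it can be lowered. We show that the answer depends on the block length. For short blocks the bound is false, and the necessary sample size is exponential in $k\log(n/k)$. For long blocks, on the same instance, $n$ can be replaced by $k$ in the asymptotic error.

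**Contributions:** We prove three results at fixed SNR.

1. *Exponential lower bound (Theorem 1).* Let $k/n$ be small and $W+r\le ck\log(n/k)$. For every signal matrix of norm at most one, every forgetting factor and every unit start, the single-column recursion fails for $(n/k)^{ck}$ steps. This includes $W=1$ and a start at the truth. At the largest sparsity level allowed in [1], the claimed $O(n)$ becomes at least $\exp(c\sqrt{n\log n})$.
2. *Failure up to the threshold (Theorem 2).* Take flat disjoint components of any fixed rank, SNR at least one and $k/n$ small. Started at the truth, OPIT with QR fails for $e^{cW}$ steps whenever $W$ lies between a constant and $(1-\epsilon)W_\star$.
3. *Convergence above the threshold (Theorem 3).* On the same instance and from the same start, with $k\le\sqrt n$ and no forgetting factor, OPIT converges if $W\ge(1+\epsilon)W_\star$. For SNR above one, its asymptotic error after $t$ blocks is $O(\sqrt{k/(tW)})$.

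The length $W_\star$ is the one at which the first block alone recovers almost all of the support. On this instance, therefore, OPIT either succeeds in one step or fails for an exponentially long time.

**Paper Organization:** Section II reviews earlier work and Section III states the model. Section IV describes how memory is lost. Section V proves the lower bound, Section VI proves the threshold, and Section VII concludes. Table I lists the notation.

**TABLE I: Notational conventions**

| Symbol | Meaning |
|---|---|
| $\vartheta,\ \lambda$ | SNR $\sigma_w^2/\sigma_n^2$, and $1+\vartheta$ |
| $L,\ h,\ H$ | $\log(n/k)$, $\sqrt{2L}$, and $h\sqrt k$ |
| $\tau$ | keeps the $k$ largest magnitudes in each column (ties arbitrary) |
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $\Vert\mathbf y\Vert_{(k)}$ | the norm $\Vert\tau(\mathbf y)\Vert$ |
| $\mathbf u(\mathbf y)$ | $\tau(\mathbf y)/\Vert\mathbf y\Vert_{(k)}$ |
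| $\mathbf y_J$ | restriction to the index set $J$ |
| $\mathbf P_{\mathbf A},\ \theta(\cdot,\cdot)$ | projector onto $\mathrm{span}(\mathbf A)$, largest principal angle |

## II. RELATED WORKS

The accumulator update, without thresholding, goes back to Strobach's low-rank adaptive filters [2]. Batch power iterations with thresholding were analyzed by Yuan and Zhang [3], Ma [4], and Liu and Aravkin [5]. For data streams, Yang and Xu [6] give sufficient block lengths for a truncated block power method. Wang and Lu [7] derive a phase transition for Oja's rule with soft thresholding, and Kumar and Sarkar [8] threshold the output of Oja's rule. None of [3]–[8] uses the feedback that drives our lower bound.

Our instances are statistically and computationally easy. In rank one, $O(k\log n)$ samples suffice for constant accuracy [9]. Diagonal thresholding finds the support of a flat component from $O(k^2\log n)$ samples [10].

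The closest negative results have other causes. Kumar, Sarkar, Tian and Zhang [11] defeat several combinatorial methods with covariances outside the spiked identity model. Iakovidis and Pensia [12, App. F] defeat the restarted truncated power method on a specially constructed matrix. Ben Arous, Wein and Zadik [13] prove long hitting times for Markov chains caught in a free energy well. Our results hold in the standard spiked model and from a start at the truth. To our knowledge, no lower bound for OPIT was previously known.

The level $\sqrt{2\log(n/k)}$ is the known boundary for almost full support recovery from one Gaussian vector; see Butucea, Ndaoud, Stepanova and Tsybakov [14]. It explains the constant in $W_\star$. What is new is that exponentially many further blocks do not move this boundary. We use standard net arguments and Gaussian, Chernoff and Bernstein inequalities [15].

## III. PROBLEM FORMULATION

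We use the model of [1], scaled so that $\sigma_n=1$. The samples are independent copies of

$$\mathbf x=\sqrt\vartheta\,\mathbf A\mathbf w+\mathbf n,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_r),\quad \mathbf n\sim\mathcal N(\mathbf 0,\mathbf I_n),$$

with $\mathbf w$ and $\mathbf n$ independent. Their covariance is $\mathbf C=\mathbf I+\vartheta\mathbf A\mathbf A^\top$. The $t$-th block is $\mathbf X_t\in\mathbb R^{n\times W}$.

Given $\beta\in(0,1]$, OPIT starts from $\mathbf S_0=\mathbf 0$ and computes

$$\mathbf S_t=\beta\mathbf S_{t-1}\mathbf E_{t-1}+\mathbf X_t\mathbf X_t^\top\mathbf U_{t-1},\qquad \mathbf U_t=\mathrm{QR}(\tau(\mathbf S_t)),\qquad \mathbf E_t=\mathbf U_{t-1}^\top\mathbf U_t. \tag{1}$$

We take the triangular QR factor to have a positive diagonal. Other conventions only change the signs of columns. The *single-column recursion* is

$$\mathbf z_t=\mathbf X_t^\top\mathbf u_{t-1},\quad \mathbf s_t=\beta e_{t-1}\mathbf s_{t-1}+\mathbf X_t\mathbf z_t,\quad \mathbf u_t=\mathbf u(\mathbf s_t),\quad e_t=\mathbf u_{t-1}^\top\mathbf u_t, \tag{2}$$

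with $\mathbf s_0=\mathbf 0$. For $r=1$, this is OPIT under either normalization in [1, Algorithm 1]. For $W=1$ and any $r$, it is the first column of OPITd [1, Algorithm 2].

Throughout, $\mathbf u_0$ is a unit vector, $\mathbf U_0$ has orthonormal columns, and both are independent of the data. They may depend on $\mathbf A$. We use two assumptions on the signal.

**(A1)** $\mathbf A\in\mathbb R^{n\times r}$ satisfies $\|\mathbf A\|\le1$. It need not be sparse.

**(A2)** $\vartheta\ge1$, and there are disjoint sets $J_1,\dots,J_r$ of size $k$ such that the column $\mathbf a_j$ equals $1/\sqrt k$ on $J_j$ and zero elsewhere.

For $k\le\sqrt{n/\log n}$, (A2) satisfies the assumptions of [1].

## IV. THE LOSS OF MEMORY

### A. Coefficient Representation

The accumulator in (2) is a linear combination of samples:

$$\mathbf s_t=[\mathbf X_1,\dots,\mathbf X_t]\,\mathbf c_t,\qquad \mathbf c_t=\begin{bmatrix}\beta e_{t-1}\mathbf c_{t-1}\\ \mathbf z_t\end{bmatrix}.$$

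Put $D_t=\|\mathbf c_t\|$, $F_t=\beta|e_t|D_t$ and $F_0=0$. Then $D_t^2=F_{t-1}^2+\|\mathbf z_t\|^2$, which is positive almost surely. Define

$$\kappa_t=\frac{F_{t-1}}{D_t}=\sqrt{1-\frac{\|\mathbf z_t\|^2}{D_t^2}},\qquad \rho(s,t)=\prod_{j=s+1}^t\kappa_j. \tag{3}$$

The part of $\mathbf c_t/D_t$ on blocks $1,\dots,s$ is $\pm\rho(s,t)\,\mathbf c_s/D_s$. So $\rho(s,t)$ is the weight of the old data. It is also the absolute cosine between $\mathbf c_t$ and the zero-padded $\mathbf c_s$. Whenever $\rho(s,t)>0$,

$$F_t=\frac{F_s}{\rho(s,t)}\prod_{j=s+1}^t\beta|e_j|. \tag{4}$$

### B. Discussion

The proof compares the two factors in (4). Suppose new data turn the coefficient vector until $\rho(s,t)\approx0.99$. This raises $F$ by about one percent. However, the largest entries of a Gaussian vector are sensitive to small rotations, so at least half of the selected support is replaced in the meantime.

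Hard thresholding is discontinuous, and each replaced index reduces some $|e_j|$ by order $1/k$. The total loss is thus a fixed factor, however gradual the rotation, and it exceeds the gain. Hence $D_t$ stays bounded, and (3) forces old data to be forgotten even when $\beta=1$.

The coefficients depend on the data, so these statements must hold uniformly over all combinations of recent samples. The next section proves this.

## V. NON-CONVERGENCE ANALYSIS

We first describe the large entries of a Gaussian vector and their behavior under perturbation.

**Lemma 1.** *Fix $\xi\in(0,1)$, $B\ge1$, and $\alpha,\rho_0\in(0,1)$ with $2\alpha^2>1+\rho_0$. There is $c>0$ such that, for $L\ge1/c$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$, each of the following holds with probability at least $1-e^{-ckL}$.*

- *(G1) At least $3k$ entries satisfy $|g_i|\ge(1-\xi)h$.*
- *(G2) $\|(|\mathbf g|-h)_+\|\le\xi H$. In particular, $\|\mathbf g\|_{(k)}\le(1+\xi)H$.*
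- *(G3) $\|\mathbf g_J\|\le\xi H$, for a given set $J$ with $|J|\le Bk$.*
- *(G4) At most $\xi k$ indices satisfy $\min(|g_i|,|g_i'|)\ge\alpha h$. Here the $(g_i,g_i')$ are i.i.d. jointly Gaussian pairs with standard marginals and absolute correlation at most $\rho_0$.*

*Proof.* The count in (G1) is binomial with mean of order $ke^{(2\xi-\xi^2)L}/\sqrt L$. This exceeds $8kL$ for large $L$, and Chernoff's bound applies.

The left sides in (G2) and (G3) are 1-Lipschitz functions of $\mathbf g$. Their second moments are at most $ne^{-h^2/2}=k$ and $Bk$. Since $H^2=2kL$, Gaussian concentration gives both claims.

An index counted in (G4) has $|g_i+g_i'|\ge2\alpha h$ or $|g_i-g_i'|\ge2\alpha h$. The count is therefore binomial with mean
$$\mu\le4ne^{-\alpha^2h^2/(1+\rho_0)}=4ke^{-c_0L}$$
for some $c_0>0$. It exceeds $\xi k$ with probability at most $(e\mu/(\xi k))^{\xi k}$. ∎

**Lemma 2.** *Let $\mathbf g$ satisfy (G1)–(G3) and let $\mathbf y=\mathbf g+\mathbf b+\mathbf p$. Suppose that $\mathbf b$ is supported on at most $k$ indices of $J$, and that*
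$$\|\mathbf b\|_\infty\le b_0h,\qquad \|\mathbf p\|_{(k)}\le(\omega-2\xi)H,\qquad 2\xi\le\omega\le(1-b_0)/2 .$$
*Let $\mathcal T$ be the set selected by $\tau(\mathbf y)$. Then:*

1. *$|y_i|\ge(1-\omega)h$ on $\mathcal T$, and $\|(|\mathbf y_{\mathcal T}|-h)_+\|\le\omega H$. Hence $(1-\omega)H\le\|\mathbf y\|_{(k)}\le(1+\omega)H$.*
2. *$\|(\mathbf y-\mathbf b)_{\mathcal T\cap J}\|\le\omega H$ and $|\mathcal T\cap J|\le4\omega^2k/(1-b_0)^2$.*
3. *If $\alpha<1-\omega$, at most $\omega^2k/(1-\omega-\alpha)^2$ indices of $\mathcal T\setminus J$ have $|g_i|<\alpha h$.*

*Proof.* Fewer than $k$ entries of $\mathbf p$ exceed $(\omega-2\xi)h$ in magnitude. Remove these indices and the support of $\mathbf b$ from the $3k$ indices in (G1). At least $k$ remain, and each has $|y_i|\ge(1-\omega)h$.

Next, $(|y_i|-h)_+$ is at most $|g_i|+|p_i|$ on $J$, and at most $(|g_i|-h)_++|p_i|$ elsewhere. With (G2) and (G3), this proves the first claim.

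The norm bound in the second claim follows from (G3). Each index of $\mathcal T\cap J$ has $|y_i-b_i|\ge(1-b_0)h/2$, which gives the count. Each index counted in the third claim has $|p_i|\ge(1-\omega-\alpha)h$. ∎

The next lemma is uniform over all combinations of the samples in a window.

**Lemma 3.** *For each $\epsilon\in(0,1)$ there are $\gamma,\delta\in(0,0.01)$ with the following property. Assume (A1), $L\ge1/\delta$, $r\le M$ and $\lambda M\le\delta kL$. Let $\mathbf X$ consist of $M$ samples. Say that $\mathbf y$* represents *a unit vector $\mathbf c\in\mathbb R^M$ if $\|\mathbf y-\mathbf X\mathbf c\|_{(k)}\le\gamma H$. With probability at least $1-e^{-6M}$, the following hold for all unit $\mathbf c,\mathbf c'$ and all $\mathbf y,\mathbf y'$ representing them.*

- *(a) $\|\mathbf X\mathbf c\|_{(k)}\le2H$.*
- *(b) $\mathbf u(\mathbf y)$ has $k$ nonzero entries, each of magnitude at least $1/(2\sqrt k)$.*
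- *(c) If $|\mathbf c^\top\mathbf c'|\le0.995$, the supports of $\mathbf u(\mathbf y)$ and $\mathbf u(\mathbf y')$ share at most $k/2$ indices.*
- *(d) $\|\mathbf P_{\mathbf A}\mathbf u(\mathbf y)\|\le\epsilon$.*

*Proof.* We choose $\gamma$ small in terms of $\epsilon$, and then $\delta$ small in terms of both. Write $\mathbf X=\sqrt\vartheta\mathbf A\mathbf G+\mathbf N$, with $\mathbf G$ and $\mathbf N$ standard Gaussian. Except with probability $e^{-8M}$, we have $\|\mathbf G\|\le6\sqrt M$. The signal term then has norm at most $6\sqrt{\lambda M}\le\gamma H$.

Take a $\gamma$-net $\mathcal C$ of the unit sphere of $\mathbb R^M$, of size at most $(3/\gamma)^M$. Take a $1/2$-net $\mathcal A$ of the unit sphere of $\mathrm{span}(\mathbf A)$, of size at most $5^M$. For $\mathbf a\in\mathcal A$, the set $J_{\mathbf a}=\{i:|a_i|>\epsilon/(4\sqrt k)\}$ has at most $16k/\epsilon^2$ elements.

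Apply Lemma 1 with $\xi=\gamma$, $\rho_0=0.996$ and $\alpha=0.9995$. We require (G1)–(G3) for every $\mathbf N\mathbf c_\circ$ with $\mathbf c_\circ\in\mathcal C$ and every $J_{\mathbf a}$. We require (G4) for every pair in $\mathcal C$ with absolute inner product at most $\rho_0$. There are at most $4(45/\gamma^2)^M$ events, and $kL\ge M/\delta$. For small $\delta$, all of them hold except with probability $e^{-8M}$.

The net argument gives $\|\mathbf N\mathbf c\|_{(k)}\le(1+\gamma)H/(1-\gamma)$ for every unit $\mathbf c$. This proves (a).

Let $\mathbf y$ represent $\mathbf c$, and let $\mathbf c_\circ$ be a nearest net point. Then $\mathbf y=\mathbf N\mathbf c_\circ+\mathbf p$ with $\|\mathbf p\|_{(k)}\le4\gamma H$. So Lemma 2 applies with $\mathbf b=\mathbf 0$ and $\omega=6\gamma$. Its first claim gives (b).

For (c), the two net points have absolute inner product at most $0.995+2\gamma\le\rho_0$. Use (G4) and the third claim of Lemma 2 with $J=\emptyset$. The number of shared indices is at most
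$$\gamma k+2\omega^2k/(0.0005-\omega)^2\le k/2 .$$

For (d), split $\mathbf a^\top\mathbf u(\mathbf y)$ over $J_{\mathbf a}$ and its complement. The second claim of Lemma 2 and the bound $\|\mathbf u(\mathbf y)\|_1\le\sqrt k$ give
$$|\mathbf a^\top\mathbf u(\mathbf y)|\le\omega/(1-\omega)+\epsilon/4\le\epsilon/2 .$$
Passing from $\mathcal A$ to the whole sphere costs a factor of two. ∎

We can now state the main result.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. Assume (A1) and $k\le cn$, and suppose that*
$$W+r\le\ell:=\frac{c\,k\log(n/k)}{\lambda^2}.$$
*Then, for every $\beta\in(0,1]$ and every unit $\mathbf u_0$, recursion (2) satisfies*
$$\|\mathbf P_{\mathbf A}\mathbf u_t\|\le\epsilon\qquad\text{for all }1\le t\le e^{\ell}$$
*with probability at least $1-e^{-\ell}$.*

*Proof.* Take $\gamma,\delta$ from Lemma 3 and set
$$T=\lfloor e^\ell\rfloor,\quad \zeta^2=20\lambda\ell,\quad \chi=\gamma/6,\quad m_0=\lceil100\ell/W\rceil,\quad m=m_0\lceil136\lambda\log(1/\chi)\rceil .$$
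A *window* is a run of $2m$ consecutive blocks. It contains $M=2mW$ samples, and $r\le\ell\le M\le K_\epsilon\lambda\ell$ for a constant $K_\epsilon$. The hypotheses of Lemma 3 therefore hold when $c$ is small.

*Step 1: a good event.* Given the past, $\mathbf z_t\sim\mathcal N(\mathbf 0,v_t\mathbf I_W)$ with $1\le v_t\le\lambda$. Hence the vectors $\mathbf z_t/\sqrt{v_t}$ are i.i.d. standard Gaussian. For each $t\le T$ we require that:

- $\|\mathbf z_t\|\le\zeta$;
- $\sum_{j=t}^{t+m_0-1}\|\mathbf z_j\|^2\ge50\ell$;
- the conclusions of Lemma 3 hold for the window starting at block $t$.

Each requirement fails with probability at most $e^{-6\ell}$. For the first, use Gaussian concentration and $W\le\ell$. For the second, a chi-square variable with $d\ge100\ell$ degrees of freedom falls below $d/2$ with probability at most $e^{-d/16}$. The total failure probability is at most $3e^{-5\ell}\le e^{-\ell}$.

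The rest of the proof is deterministic. We show by induction that
$$D_j\le13\zeta\qquad\text{for all }j\le t. \tag{5}$$
This holds for $t=1$. Assume that it holds for some $t\le T$.

*Step 2: bounded coefficients imply short memory.* By (3) and (5), $\kappa_j\le\exp(-\|\mathbf z_j\|^2/(338\zeta^2))$. Any $m_0$ consecutive factors thus have product at most $e^{-1/(136\lambda)}$. It follows that
$$\rho(j-im,j)\le\chi^i\qquad(j\le t,\ \ 1\le i<j/m). \tag{6}$$

Fix $j\le t$ and a window that contains all blocks with indices in $(j-m,j]$. Let $\hat{\mathbf c}_j$ be the restriction of $\mathbf c_j$ to this window, padded with zeros and normalized.

The part of $\mathbf c_j/D_j$ outside the window splits into pieces of at most $m$ blocks. By (6), their norms are at most $\chi,\chi^2,\dots$. By Lemma 3(a), they contribute at most $4\chi H$ to $\mathbf s_j/D_j$ in the norm $\|\cdot\|_{(k)}$. Normalizing the restriction contributes at most $2\chi^2H$. Hence $\mathbf s_j/D_j$ represents $\hat{\mathbf c}_j$.

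In particular, (b) and (d) of Lemma 3 hold for $\mathbf u_1,\dots,\mathbf u_t$.

*Step 3: a small rotation costs a fixed factor.* Let $\mathcal T_j$ be the support of $\mathbf u_j$, and let $d_j=|\mathcal T_j\setminus\mathcal T_{j-1}|$. By (b) and the Cauchy–Schwarz inequality on $\mathcal T_j\cap\mathcal T_{j-1}$,
$$|e_j|\le1-d_j/(4k)\qquad(2\le j\le t).$$

Suppose that $1\le p<q\le t$ and $0.98\le\rho(p,q)\le0.99$. By (6), $q-p<m$, so one window serves for both times in Step 2. In that window,
$$|\hat{\mathbf c}_p^\top\hat{\mathbf c}_q|\le0.99/(1-\chi^2)\le0.995 .$$
By (c), $\sum_{j=p+1}^qd_j\ge|\mathcal T_q\setminus\mathcal T_p|\ge k/2$. Identity (4) now gives
$$F_q\le\frac{e^{-1/8}}{0.98}F_p\le F_p. \tag{7}$$

*Step 4: closing the induction.* We claim that $F_t\le12\zeta$. We may assume $F_t\ge10\zeta$. Let $s\ge1$ be the smallest index such that $F_j\ge10\zeta$ for all $j\in[s,t]$. Then $F_{s-1}<10\zeta$, so $F_s\le D_s\le11\zeta$. Also $\kappa_j\ge(1.01)^{-1/2}\ge0.995$ for $s<j\le t$.

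Cut $[s,t]$ into consecutive intervals, ending an interval that begins at $p$ at the first $q$ with $\rho(p,q)\le0.99$. Each completed interval has $\rho(p,q)\ge0.99\cdot0.995>0.98$. By (7), $F$ does not increase across it. By (4), a final incomplete interval multiplies $F$ by at most $1/0.99$. Thus $F_t\le12\zeta$.

If $t<T$, we obtain $D_{t+1}\le\sqrt{145}\,\zeta\le13\zeta$. So (5) holds up to $T$, and Step 2 gives (d) for every $\mathbf u_t$ with $1\le t\le T$. ∎

**Remark 1.** Take (A2) with $r=\vartheta=\beta=W=1$, $k=\lfloor\sqrt{n/\log n}\rfloor$ and $\mathbf u_0=\mathbf a_1$. Theorem 1 of [1] then asserts that $\sin\theta(\mathbf a_1,\mathbf u_t)\le1/4$ after $O(n)$ samples. Our Theorem 1 shows that, with probability tending to one,
$$\sin\theta(\mathbf a_1,\mathbf u_t)\ge0.99\qquad\text{for all }1\le t\le\exp\big(c'\sqrt{n\log n}\big).$$
The published theorem is therefore false. The failure time is also superpolynomial for the default rank-one choice $k\approx10\log n$ of [1].

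**Remark 2.** The analysis in [1] is stated in terms of the sample covariance of all past data. The implemented update omits a term [1, (9)–(12)] that is small when consecutive estimates are close. Step 3 shows that these omissions add up to a fixed loss under hard thresholding, even if each one is small. The synthetic experiments in [1] use very high SNR, where Theorem 1 does not apply.

## VI. THE SHARP BLOCK-LENGTH THRESHOLD

We now study (1) under (A2). The rank $r$, the SNR $\vartheta$ and $\epsilon\in(0,1)$ are fixed, and constants may depend on them. Set
$$W_\star=\frac{H^2}{\lambda}=\frac{2k\log(n/k)}{1+\vartheta}.$$

**Lemma 4.** *Fix $\xi>0$. Let $\mathbf U=[\mathbf u_1,\dots,\mathbf u_r]$ be a given matrix with orthonormal columns, and let $\mathbf X$ be a block. Put $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_r]=\mathbf X^\top\mathbf U$ and $\boldsymbol\Sigma=\mathbf U^\top\mathbf C\mathbf U$. One can write*
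$$\mathbf X\mathbf X^\top\mathbf u_j=W\mathbf C\mathbf u_j+\|\mathbf z_j\|\,\mathbf g_j+\mathbf r_j,\qquad \mathbf g_j=\mathbf G\mathbf z_j/\|\mathbf z_j\|,$$
*where $\mathbf G$ is standard Gaussian and independent of $\mathbf Z$. There is $c>0$ such that, for $W\ge1/c$, with probability at least $1-e^{-cW}$,*
$$\|\mathbf Z^\top\mathbf Z/W-\boldsymbol\Sigma\|\le\xi\quad\text{and}\quad\max_j\|\mathbf r_j\|\le\xi W .$$

*Proof.* Gaussian conditioning gives, on an enlarged probability space,
$$\mathbf X=\mathbf C\mathbf U\boldsymbol\Sigma^{-1}\mathbf Z^\top+\boldsymbol\Gamma^{1/2}\mathbf G,\qquad \boldsymbol\Gamma=\mathbf C-\mathbf C\mathbf U\boldsymbol\Sigma^{-1}\mathbf U^\top\mathbf C .$$
So $\mathbf r_j$ is the $j$-th column of $\mathbf C\mathbf U\boldsymbol\Sigma^{-1}(\mathbf Z^\top\mathbf Z-W\boldsymbol\Sigma)$, plus $\|\mathbf z_j\|(\boldsymbol\Gamma^{1/2}-\mathbf I)\mathbf g_j$.

We have $\mathbf I\preceq\boldsymbol\Sigma\preceq\lambda\mathbf I$. The matrix $\boldsymbol\Gamma^{1/2}-\mathbf I$ has norm at most $\sqrt\lambda$. It vanishes on the orthogonal complement of $\mathrm{span}(\mathbf A,\mathbf U)$, so its rank is at most $2r$. Apply Bernstein's inequality to the entries of $\mathbf Z^\top\mathbf Z$, and Gaussian concentration to the projection of $\mathbf g_j$ onto this span. ∎

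### A. Below the Threshold

**Theorem 2.** *Assume (A2). There is $c>0$ such that the following holds for $k\le cn$, $W\ge1/c$ and every $\beta\in(0,1]$. Suppose that either*

- *(i) $\mathbf U_0=\mathbf A$ and $W\le(1-\epsilon)W_\star$, or*
- *(ii) $\mathbf U_0$ is arbitrary and $W\le cW_\star$.*

*Then, with probability at least $1-e^{-cW}$, recursion (1) satisfies $\|\mathbf A^\top\mathbf U_t\|\le\epsilon$ for all $1\le t\le e^{cW}$.*

*Proof.* Let $\delta$ be a small constant with $\delta^{3/2}\le\epsilon$. Constants in $O(\cdot)$ do not depend on $\delta$. Put
$$\xi=\delta^2,\qquad b_0=\max\{0.8,\sqrt{1-\epsilon}\},\qquad \rho_0=1-1/(2\lambda),$$
and fix $\alpha<1$ with $2\alpha^2>1+\rho_0$.

Let $\mathbf V_t$ be $\tau(\mathbf S_t)$ with normalized columns $\mathbf v_{t,j}$. Call time $t$ *diffuse* if:

- (I1) $\|(|\mathbf v_{t,j}|-1.1/\sqrt k)_+\|\le\delta$ for every $j$;
- (I2) $\|\mathbf U_t-\mathbf V_t\|$, $\|\mathbf A^\top\mathbf U_t\|$ and $\|\mathbf E_t\|$ are at most $\delta^{3/2}$;
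- (I3) every column of $\mathbf S_t$ has $\|\cdot\|_{(k)}$-norm at most $2\sqrt{\lambda W}H$.

Suppose that $t=1$ or that time $t-1$ is diffuse. We show that time $t$ is diffuse with conditional probability at least $1-e^{-c_1W}$. A union bound then proves the theorem.

Let $J$ be the union of the supports of $\mathbf A$ and, if $t>1$, of $\mathbf V_{t-1}$. If $t=1$, also include the rows where some entry of $\mathbf U_0$ exceeds $\delta^2/\sqrt k$ in magnitude. Then $|J|\le2rk/\delta^4$.

Apply Lemma 4 with $\mathbf U=\mathbf U_{t-1}$. Since $\mathbf I\preceq\boldsymbol\Sigma\preceq\lambda\mathbf I$, distinct $\mathbf g_j$ have absolute correlation at most $\rho_0$, given $\mathbf Z$. So we may also require (G1)–(G4) for all columns and pairs of columns. Because $W\le kL$, these events have the stated probability.

Let $\mathbf y_j$ be the $j$-th column of $\mathbf S_t$ divided by $\|\mathbf z_j\|$. We write $\mathbf y_j=\mathbf g_j+\mathbf b+\mathbf p$ in three cases.

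*First step under (i).* Take $\mathbf b=\sqrt{\lambda W}\,\mathbf a_j$. Then $\|\mathbf b\|_\infty\le\sqrt{1-\epsilon}\,h$ and $\|\mathbf p\|=O(\delta^2H)$.

*First step under (ii).* Take $\mathbf b=\mathbf 0$. For small $c$, again $\|\mathbf p\|=O(\delta^2H)$.

*Later steps.* By (I2) and (I3), the old accumulator contributes $O(\delta^{3/2}H)$ in the norm $\|\cdot\|_{(k)}$. Also $\|\mathbf z_j\|=(1+O(\delta^2))\sqrt W$, and the $j$-th column of $\mathbf C\mathbf U_{t-1}$ is $\mathbf v_{t-1,j}+O(\delta^{3/2})$. Let $\mathbf b$ be $\sqrt W$ times the vector $\mathbf v_{t-1,j}$ clipped at $\pm1.1/\sqrt k$. Since $\lambda\ge2$, we have $\sqrt W\le0.71H$. Hence
$$\|\mathbf b\|_\infty\le0.8h,\qquad\|\mathbf p\|_{(k)}\le(0.71\delta+O(\delta^{3/2}))H .$$

In each case, Lemma 2 applies with $\omega=0.9\delta$. Its first claim gives (I3). It also gives (I1), because $1.1(1-\omega)\ge1$ and $\omega/(1-\omega)\le\delta$.

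By the other two claims and (G4), each new support meets $J$, and every other new support, in $O(\delta^2k)$ indices. A vector satisfying (I1) has norm $O(\delta)$ on any set of that size. The columns of $\mathbf A$ satisfy (I1) as well. Therefore
$$\mathbf V_t^\top\mathbf V_t=\mathbf I+O(\delta^2),\qquad \mathbf A^\top\mathbf V_t=O(\delta^2),\qquad \mathbf V_{t-1}^\top\mathbf V_t=O(\delta^2)\quad(t>1).$$

It follows that $\mathbf U_t=\mathbf V_t(\mathbf I+O(\delta^2))$. For $t>1$, $\mathbf U_{t-1}$ is $\mathbf V_{t-1}$ times a matrix of norm at most two. So all three quantities in (I2) are $O(\delta^2)$, except possibly $\mathbf E_1$ under (ii).

In that case $\mathbf b=\mathbf 0$, and Lemma 2 also applies with $\omega=O(\delta^2)$. Hence $\mathbf v_{1,j}$ has norm $O(\delta^2)$ on $J$. Outside $J$, its inner product with a column of $\mathbf U_0$ is at most $\delta^2$. Thus $\mathbf E_1=O(\delta^2)$ too, and (I2) holds for small $\delta$. ∎

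**Corollary 1.** *Assume (A2) with $r=1$ and $\mathbf u_0=\mathbf a_1$. There is $c>0$ such that, for $k\le cn$ and every $1\le W\le(1-\epsilon)W_\star$, with probability at least $1-(k/n)^{ck}$,*
$$|\mathbf a_1^\top\mathbf u_t|\le\epsilon\qquad\text{for all }1\le t\le(n/k)^{ck}.$$

*Proof.* If $W+1\le\ell$, use Theorem 1. Otherwise $W$ is at least a constant multiple of $kL$, and Theorem 2 applies. ∎

### B. Above the Threshold

**Theorem 3.** *Assume (A2), $k\le\sqrt n$, $\beta=1$, $\mathbf U_0=\mathbf A$ and $W\ge(1+\epsilon)W_\star$. There are a constant $t_1$ and events $\mathcal G_n$, with probability tending to one as $n\to\infty$, on which:*

- *column $j$ of $\mathbf U_t$ has support $J_j$, for all $j$ and all $t\ge t_1$;*
- *$\sup_{t\ge1}t^{1/3}\|\mathbf U_t-\mathbf A\|=o(1)$.*

*If $\vartheta>1$, then for a constant $K'$ and all large $n$,*
$$\limsup_{t\to\infty}\sqrt{tW/k}\;\mathbb E\big[\sin\theta(\mathbf A,\mathbf U_t)\mathbf 1_{\mathcal G_n}\big]\le K' .$$

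*Proof.* Here $o(1)$ refers to $n\to\infty$, on events of probability tending to one. Put $\mathbf Y_t=\mathbf S_t/W$ and $\boldsymbol\Xi_t=(\mathbf X_t\mathbf X_t^\top/W-\mathbf C)\mathbf U_{t-1}$. Then
$$\mathbf Y_t=\sum_{s=1}^t(\mathbf C\mathbf U_{s-1}+\boldsymbol\Xi_s)\,\mathbf E_s\cdots\mathbf E_{t-1}. \tag{8}$$

Given the past, each entry of $\boldsymbol\Xi_s$ is an average of $W$ independent centered variables with sub-exponential norm $O(1)$. Iterating the bound on conditional moment generating functions gives Bernstein's inequality. For predictable weights $|\pi_s|\le2$, it reads
$$\mathbb P\Big(\Big|\sum_{s\le t}\pi_s\boldsymbol\Xi_s(i,j)\Big|>x\Big)\le2e^{-cW\min(x^2/t,\,x)}. \tag{9}$$
Note that $W/k\ge(\log n)/\lambda$. Let $K\ge1$ be a large constant, chosen before $t_1$.

*Step 1: each fixed time.* We show by induction that $\tau(\mathbf Y_t)=\lambda t\mathbf A+o(1)$. This implies $\mathbf U_t=\mathbf A+o(1)$ and $\mathbf E_t=\mathbf I+o(1)$.

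Put $\lambda'=\lambda(1+\epsilon)^{-1/4}$. In Lemma 4 we have $\|\mathbf z_j\|/W\le\lambda'/H$. By (G2) and (G3), column $j$ of $\boldsymbol\Xi_s$ is within $o(1)$ of a vector that vanishes on $J_j$ and has entries at most $\lambda'/\sqrt k$ in magnitude. By (8), column $j$ of $\mathbf Y_t$ is therefore $\lambda t\mathbf a_j+\mathbf b+\mathbf p$, where
$$\mathbf b_{J_j}=\mathbf 0,\qquad\|\mathbf b\|_\infty\le\lambda't/\sqrt k,\qquad\|\mathbf p\|_{(k)}=o(1).$$
Pair each missed index $i\in J_j$ with a distinct selected index $i'\notin J_j$. Each pair satisfies $|p_i|+|p_{i'}|\ge(\lambda-\lambda')t/\sqrt k$. So there are $o(k)$ pairs, which completes the induction.

*Step 2: the supports become exact.* Let $\mathbf M_t=\sum_{s\le t}\boldsymbol\Xi_s$. For each fixed $t$, (9) shows that all entries of $\mathbf M_t$ are at most $K\sqrt{t/k}$ in magnitude. By (8) and induction, the entries of $\mathbf Y_t$ and $\mathbf U_t$ are $O(k^{-1/2})$ for fixed $t$. Step 1 then gives, entrywise,
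$$\mathbf Y_t=(1+\vartheta t)\mathbf A+\sum_{s=1}^{t-1}\frac{\tau(\mathbf Y_s)}{\lambda s}+\mathbf M_t+o(k^{-1/2}). \tag{10}$$

Consider the magnitudes $|\mathbf Y_t(i,j)|$ for $i\notin J_j$, and the negative parts of $\mathbf Y_t(i,j)$ for $i\in J_j$. Let $w_t/\sqrt k$ be the largest of these numbers. Since $\lambda\ge2$, (10) gives
$$w_t\le\sum_{s<t}\frac{w_s}{2s}+2K\sqrt t .$$
Using $\sum_{s<t}s^{-1/3}\le\frac32t^{2/3}$, we get $w_t\le8Kt^{2/3}$. By (10) again, $\sqrt k\,\mathbf Y_t(i,j)\ge t-8Kt^{2/3}$ for $i\in J_j$.

Choose $t_1\ge2$ so that $t/2>18Kt^{2/3}$ for all $t\ge t_1-1$. At times $t_1-1$ and $t_1$, the supports are then exact and the selected entries are positive.

*Step 3: all later times.* While the supports remain exact, QR only normalizes the columns and $\mathbf E_t$ is diagonal. Consider one column and drop its index. Let $\boldsymbol\Pi$ be the coordinate projector onto its true support, and let $\boldsymbol\xi_t$ be the corresponding column of $\boldsymbol\Xi_t$. Set
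$$\pi_t=(e_{t_1}\cdots e_{t-1})^{-1},\qquad\tilde{\mathbf y}_t=\pi_t\mathbf y_t,\qquad\nu_t=\|\boldsymbol\Pi\tilde{\mathbf y}_t\| .$$

Fix a small $\delta>0$. Let $\sigma$ be the first time $t>t_1$ at which, for some column, one of the following fails: the support is exact with positive entries, $\|\mathbf u_t-\mathbf a\|\le\delta$, and $\pi_{t+1}\le1+\delta$. These conditions hold at $t_1$. For $t_1<t\le\sigma$,
$$\tilde{\mathbf y}_t=\tilde{\mathbf y}_{t-1}+\pi_t\big(\mathbf u_{t-1}+\vartheta(\mathbf a^\top\mathbf u_{t-1})\mathbf a+\boldsymbol\xi_t\big),\qquad1\le\pi_t\le1+\delta. \tag{11}$$

Let $\mathbf m_t=\sum_{t_1<s\le\min(t,\sigma)}\pi_s\boldsymbol\xi_s$, taken to be zero if the events of Steps 1 and 2 fail. With probability tending to one, for all $t$,
$$\sqrt k\|\mathbf m_t\|_\infty\le Kt^{2/3},\qquad\|\boldsymbol\Pi\mathbf m_t\|\le o(1)\,t^{2/3},\qquad\sum_s\|\boldsymbol\Pi\boldsymbol\xi_s\|^2/s^2=o(1).$$
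The first bound follows from (9), since each coordinate fails at time $t$ with probability at most $2n^{-3t^{1/3}}$. For the other two, note that $\mathbb E\|\boldsymbol\Pi\boldsymbol\xi_s\|^2=O(k/W)=o(1)$. Then use Doob's inequality on dyadic intervals and Markov's inequality, respectively.

We now check the conditions at any finite $t\le\sigma$. By (11), the entries of $\sqrt k\,\tilde{\mathbf y}_t$ off the true support are at most $9Kt^{2/3}$ in magnitude. Those on it are at least $(1-\delta)t-9Kt^{2/3}$. So the support at time $t$ is exact, with positive entries.

Taking the inner product of (11) with $\mathbf a$ and summing gives $\nu_t\ge\mathbf a^\top\tilde{\mathbf y}_t\ge(1-2\delta)\lambda t$. Put $q=(1+\delta)/((1-2\delta)\lambda)$, which is at most $0.55$ for small $\delta$. The transverse part $\mathbf f_t=(\boldsymbol\Pi-\mathbf a\mathbf a^\top)\tilde{\mathbf y}_t$ satisfies
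$$\|\mathbf f_t\|\le\|\mathbf f_{t_1}\|+q\sum_{s=t_1}^{t-1}\frac{\|\mathbf f_s\|}{s}+\|\boldsymbol\Pi\mathbf m_t\|. \tag{12}$$
Since $3q/2<1$, induction gives $\|\mathbf f_t\|\le o(1)t^{2/3}$. Hence $\|\mathbf u_t-\mathbf a\|\le o(1)t^{-1/3}$, uniformly in $t$.

By (11), $\boldsymbol\Pi\tilde{\mathbf y}_t$ differs from a positive multiple of $\mathbf u_{t-1}$ by $O(\|\mathbf u_{t-1}-\mathbf a\|+\|\boldsymbol\Pi\boldsymbol\xi_t\|)$. Therefore
$$1-e_t=\tfrac12\|\mathbf u_t-\mathbf u_{t-1}\|^2=O\big((\|\mathbf u_{t-1}-\mathbf a\|^2+\|\boldsymbol\Pi\boldsymbol\xi_t\|^2)/t^2\big).$$
These terms have sum $o(1)$, so $\pi_{t+1}=1+o(1)$. No condition fails at $t$, and thus $\sigma=\infty$. Let $\mathcal G_n$ be the intersection of the events used.

*Step 4: the rate.* If $\vartheta>1$, choose $\delta$ so that $q<1/2$. Multiply (12) by $\mathbf 1_{\mathcal G_n}$ and take expectations, using $\mathbb E\|\boldsymbol\Pi\mathbf m_t\|=O(\sqrt{tk/W})$. Solving the resulting recursion gives
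$$\mathbb E\big[\|\mathbf f_t\|\mathbf 1_{\mathcal G_n}\big]=O\big(t^q+\sqrt{tk/W}\big).$$
The supports are disjoint, so $\sin\theta(\mathbf A,\mathbf U_t)$ is the largest of the $r$ ratios $\|\mathbf f_t\|/\nu_t$. The claim follows because $\nu_t\ge t$ and $q<1/2$. ∎

**Remark 3.** Long blocks need no extra memory, since $\mathbf X_t\mathbf X_t^\top\mathbf U_{t-1}$ can be accumulated one sample at a time in $O(nr)$ space. The threshold limits how often OPIT may update its estimate.

## VII. CONCLUSIONS

At bounded SNR, the feedback in OPIT turns changes of support into forgetting. With short blocks and small $k/n$, rank-one OPIT and low-rank OPITd need $(n/k)^{\Omega(k)}$ samples from every unit start, which disproves the linear guarantee of [1]. For flat disjoint components and a start at the truth, Theorems 2 and 3 place the transition to convergence exactly at $W_\star=2k\log(n/k)/(1+\mathrm{SNR})$.

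Two questions remain open. For the QR version with $r\ge2$, we proved a failure time of $e^{cW}$, which reaches $(n/k)^{ck}$ only when $W$ is of order $W_\star$. We also have not determined whether OPIT eventually converges after the failure period.
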